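\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}

\begin{document}

\title{On Optimal Weights for Multivariate Signs in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
Spatial signs discard the lengths of the observations, and weights are attached to them to recover the lost information. We find the minimax weights for this task, for every sample size $n$ and dimension $p$, in elliptical models with arbitrary scatter matrix and radial law. Their mean squared error on the logarithmic scale is $\{1+O(1/k)\}/\{2k(1-y+y^2/3)\}$, where $k=\min(n,p)$ and $y=k/n$. Signs can therefore be turned back into a nearly Gaussian sample even when $p\ge n$, where all depth-based and all affine equivariant weightings fail. When $k\gg\log n$, a convex program attains the same risk to first order. Its weights move by $O(\epsilon)$ on average under adversarial $\epsilon$-contamination, with a constant free of the dimension. When $p$ is at least proportional to $n$, the resulting location and dispersion estimators match the oracles that know all the radii, under a mild condition on inliers.

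\section{Introduction}

The spatial sign of $x\in\BR^p$ about a center $\mu\ne x$ is the unit vector $S(x;\mu)=(x-\mu)/|x-\mu|$. Replacing observations $X_1,\ldots,X_n$ by $S_i=S(X_i;\mu)$ removes heavy tails, but can make principal component analysis arbitrarily inefficient \citep{MT}. As a remedy, \citet{MC} use \textit{weighted signs} $W_iS_i$, with $W_i$ derived from a data depth. They keep $p$ fixed, and leave open the case in which $p$ grows with $n$ or exceeds it. Their proposal raises a basic question: what are the best weights, and how much of the discarded information can they restore?

We answer this in the model
\begin{equation}\label{eq:model}
X_i=\mu+\xi_iG_i,\qquad G_1,\ldots,G_n\ \text{independent } N(0,\Sigma),
\end{equation}
where $n\ge2$, $\Sigma$ is an unknown positive definite matrix, and the \textit{radii} $\xi_i>0$ are unknown. When $\mu$ is known, our upper bounds allow the $\xi_i$ to depend on the $G_i$ in any way, so they cover every nondegenerate elliptical law without an atom at $\mu$. The ideal weights are $W_i=|G_i|$, since they turn the signs into the Gaussian sample $G_1,\ldots,G_n$. They are identifiable only up to a common factor, so we use the loss and minimax risk
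\[
L(W)=\frac1{n-1}\min_{s\in\BR}\sum_{i=1}^n\Bigl(\log\frac{W_i}{|G_i|}-s\Bigr)^2,
\qquad
\cR(n,p)=\inf_W\ \sup_{\xi\in(0,\infty)^n,\ \Sigma}\BE L(W).
\]
The infimum is over all functions of the data and $\mu$. Equivalently, $L$ is the error of $|X_i-\mu|/W_i$ as an estimate of $\xi_i$.

Our main result, Theorem~\ref{Thm:minimax}, gives explicit weights that are exactly minimax for every $n$ and $p$, and shows that
\begin{equation}\label{eq:headline}
\cR(n,p)=\frac{1+O(1/k)}{2k\,(1-y+y^2/3)},\qquad k=\min(n,p),\quad y=k/n.
\end{equation}
With $\Sigma$ known, Mahalanobis lengths would have risk about $1/(2p)$. Total ignorance of $\Sigma$ thus costs asymptotically at most a factor of $3$ for $p\le n$, and beyond that the risk stays near $3/(2n)$. By contrast, the worst-case risk of depth weights does not tend to zero. That of affine equivariant weighted signs is at least $1/\{2p(1-p/n)\}$ for $p<n$, and is infinite for $p\ge n$.

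The closest earlier work concerns the weights implicit in the estimator of \citet{Tyler87}. They concentrate around the ideal ones when $p/n$ tends to a limit below one \citep{ZCS,RKN}, and the estimator has Gaussian error rates when $n\ge Cp$ \citep{LR}. For $p>n$ there are regularized versions, whose guarantees depend on the spectrum of $\Sigma$ \citep{GLN,RKN}, and pilot-based versions for factor models \citep{XWF}. Euclidean lengths estimate the radii only when $\Sigma$ has large effective rank \citep{EK}. The degeneracy of affine equivariant statistics for $p\ge n$ is due to \citet{Tyler10}. Under contamination, \citet{Nov} estimates elliptical scatter from signs at nearly the Gaussian rate, with $n\gtrsim p^2$. We know of no earlier minimax theory for the weights.

We borrow several ideas. The use of the triangular group goes back to \citet{Kiefer} and \citet{JS}, and our rule is of the type introduced by \citet{Pitman}. A single log-determinant is the potential used for radial isotropic position by \citet{Barthe} and \citet{HM}; we use a nested sum of them. Such scaling problems are analyzed through expansion by \citet{FM} and \citet{LR}, and our condition on half-samples is related to theirs.

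Section~\ref{Sec:minimax} constructs the minimax weights and proves \eqref{eq:headline}. Section~\ref{Sec:convex} studies the convex program. Section~\ref{Sec:disp} treats location and dispersion, including unknown $\mu$, and Section~\ref{Sec:robust} treats contamination. We conclude in Section~\ref{Sec:concl}. Three lemmas on Gaussian matrices are proved in the supplementary material.

Throughout, $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ and $|\cdot|_F$ are the Euclidean, $\ell_1$, maximum and Frobenius norms. The vector of ones is $\one$, and $\Pi=\BI-\one\one^T/n$. For $t\in\BR^n$, $e^t$ is the diagonal matrix with entries $e^{t_i}$. The matrices $\bfX$ and $\bfS$ have rows $X_i^T$ and $S_i^T$. ``Triangular'' means upper triangular with positive diagonal. We write the matrix with rows $G_i^T$ as $ZT$, where $Z$ has independent $N(0,1)$ entries, $T$ is triangular and $\Sigma=T^TT$. Positive constants $C,c$ are absolute unless stated otherwise.

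\section{The Minimax Weights}\label{Sec:minimax}

In this section and the next, $\mu=0$ is known.

\subsection{Construction}

Let $Y$ be an $n\times q$ matrix, let $k=\min(n,q)$, and let $Y_j$ consist of its first $j$ columns. Call $Y$ \textit{generic} if, for each $j\le k$, all $j\times j$ minors of $Y_j$ are nonzero. The uncontaminated random matrices below are generic almost surely. Put
\[
b_1=\cdots=b_{k-1}=1,\qquad b_k=(n-k+1)/2,
\]
so that $\sum_jb_j\le n$ and $2\sum_jjb_j=nk$. For generic $Y$ define
\begin{equation}\label{eq:Phi}
\Phi_Y(t)=\sum_{j=1}^kb_j\log\frac{\det(Y_j^Te^{2t}Y_j)}{\det(Y_j^TY_j)}-k\sum_{i=1}^nt_i .
\end{equation}
This function is unchanged when a constant is added to $t$. For $s\in\BR^n$ and triangular $T$,
\begin{equation}\label{eq:cocycle}
\Phi_{e^sYT}(t)=\Phi_Y(s+t)-\Phi_Y(s).
\end{equation}

Let $P_j(t)$ be the orthogonal projection onto the column span of $e^tY_j$. Its derivative in a direction $h$, viewed as a diagonal matrix, is
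\begin{equation}\label{eq:dP}
\dot P_j=hP_j+P_jh-2P_jhP_j .
\end{equation}
Define \textit{leverages} and \textit{conductances} by
\[
\ell_i(t)=2\sum_jb_jP_j(t)_{ii},\qquad
\kappa_{il}(t)=4\sum_jb_jP_j(t)_{il}^2\quad(i\ne l).
\]
Then $\nabla\Phi_Y=\ell-k\one$. By \eqref{eq:dP}, the Hessian $H(t)$ is the graph Laplacian
\begin{equation}\label{eq:lap}
(Hh)_i=\sum_{l\ne i}\kappa_{il}(h_i-h_l).
\end{equation}
The term $j=1$ makes all conductances positive, so $\Phi_Y$ is strictly convex on $\one^\perp$.

By the Cauchy--Binet formula, $\det(Y_j^Te^{2t}Y_j)=\sum_{|J|=j}m_J^2\exp(2\sum_{i\in J}t_i)$, where the $m_J$ are the minors of $Y_j$. For $t\in\one^\perp$ this gives
\begin{equation}\label{eq:coercive}
\begin{aligned}
\log\det(Y_j^Te^{2t}Y_j)&\ge\tbinom nj^{-1}\textstyle\sum_{|J|=j}\log m_J^2,\\
\log(Y_1^Te^{2t}Y_1)&\ge2\max_it_i+\min_i\log Y_{i1}^2 .
\end{aligned}
\end{equation}
Hence $\Phi_Y$ grows at least linearly on $\one^\perp$. Let $\pi_Y$ be the log-concave probability density on $\one^\perp$ proportional to $e^{-\Phi_Y}$, with mean $\bar t(Y)$ and mode $\hat t(Y)$. Our two sets of weights are
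\[
\bar W_i=\exp\bar t_i(\bfS),\qquad \hat W_i=\exp\hat t_i(\bfS).
\]
Now $\bfS=e^{-s}ZT$ with $s_i=\log|G_i|$. So \eqref{eq:cocycle} gives
\begin{equation}\label{eq:free}
L(\bar W)=\frac{|\bar t(Z)|^2}{n-1},\qquad L(\hat W)=\frac{|\hat t(Z)|^2}{n-1}.
\end{equation}
Neither loss depends on $\Sigma$ or on the radii.

\subsection{The minimax risk}

\begin{Theorem}\label{Thm:minimax}
Let $n\ge2$, $p\ge1$, $k=\min(n,p)$ and
\[
\cI=\cI_{n,k}=\frac{2k\,(3n^2-3nk+k^2-1)}{3(n-1)(n+2)} .
\]
The weights $\bar W$ are minimax, with constant risk, and
\[
\frac1{\cI}\ \le\ \cR(n,p)=\BE L(\bar W)\ \le\ \frac{1+C/k}{\cI}.
\]
The minimax risk is the same if the supremum is taken over $\Sigma$ and over laws of i.i.d.\ radii independent of the $G_i$.
\end{Theorem}

Note that $k/2\le\cI\le2k$. The proof uses two lemmas. The first identifies the conditional law of the error of the mode.

\begin{Lemma}\label{Lem:cond}
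Let $v=-\hat t(Z)$, and let $A$ be the Gram--Schmidt orthonormalization of the columns of $e^{-v}Z_k$. The conditional density of $v$ given $A$ is $\pi_A$.
\end{Lemma}

For the second, define the conductance from $i$ to the worst half-sample,
\[
\alpha_i=\min\Bigl\{\sum_{l\in J}\kappa_{il}:\ i\notin J,\ |J|=\lfloor n/2\rfloor\Bigr\}.
\]
Given $h\in\BR^n$, choose a median $s$ and a set $J$ of size $\lfloor n/2\rfloor$, with $h\ge s$ on $J$ and $h\le s$ off $J$. For $i\in J$ and $l\notin J$ we have $h_i-h_l=|h_i-s|+|h_l-s|$. Summing over these pairs shows that every Laplacian \eqref{eq:lap} satisfies
\begin{equation}\label{eq:half}
h^THh\ge\sum_i\alpha_i(h_i-s)^2,\qquad \sum_{i\in J}(Hh)_i\ge\sum_i\alpha_i|h_i-s| .
\end{equation}
Also $(Hh)_i\ge\alpha_i(h_i-s)$ at a largest coordinate of $h$, and the reverse inequality holds at a smallest one.

\begin{Lemma}\label{Lem:spread}
For $Y=Z$, $t=0$ and $k\ge96$, we have $\BE(k/\alpha_i)^r\le C^r$ for $1\le r\le k/48$.
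\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{Thm:minimax}]
By \eqref{eq:cocycle}, $\Phi_Z(t)=\Phi_A(v+t)-\Phi_A(v)$. Lemma~\ref{Lem:cond} then gives $\bar t(Z)=\BE[v|A]-v$. Moreover $\nabla^2\Phi_A(v)$ is the Hessian $H=H(0)$ of $\Phi_Z$. Put $V=\BE|v-\BE[v|A]|^2$, so that $\BE L(\bar W)=V/(n-1)$.

\medskip\noindent\textit{Step 1: minimaxity.}
Write $e^{-v}Z=[A,0]R$, where $R$ is a $p\times p$ triangular matrix. When $p>n$, the last $p-n$ rows of $R$ are taken from the identity. With $\theta_i=\log\xi_i$,
\[
\bfX=e^\theta ZT=e^{\theta'}[A,0]T',\qquad \theta'=\theta+v,\quad T'=RT .
\]
For any rule $W$, let $\vartheta_i(\bfX)=\log(|X_i|/W_i)$. Then
\[
(n-1)L(W)=|\Pi(\vartheta(\bfX)-\theta)|^2=|v-h(A,\theta',T')|^2,
\]
where $h=\Pi(\theta'-\vartheta(e^{\theta'}[A,0]T'))$.

The triangular group is solvable, hence amenable. It therefore carries probability measures $\nu_N$ such that, for each fixed $R$, the total variation distance between $\nu_N$ and its left translate by $R$ tends to zero (Reiter's property; see \citealp{BM}). Draw $T\sim\nu_N$ and $\theta\sim N(0,N^2\BI)$, independently of each other and of $Z$. Since $v$ and $R$ are functions of $Z$, dominated convergence shows that the total variation distance between $(Z,\theta',T')$ and $(Z,\theta,T)$ tends to zero. Truncating the loss at $M$ and letting $N\to\infty$, we obtain
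\[
(n-1)\sup\BE L(W)\ \ge\ \BE\inf_x\int\min(|z-x|^2,M)\,\pi_A(z)\,dz .
\]
For fixed $A$, the minimizing $x$ stay bounded as $M\to\infty$. By Fatou's lemma the infimum increases to the total variance of $\pi_A$, so the right side increases to $V$. Thus $\bar W$ is minimax. The radii in this argument are i.i.d., which proves the last assertion.

\medskip\noindent\textit{Step 2: the lower bound.}
At $t=0$, $P_j$ is a uniformly random projection of rank $j$. So $B_j=(P_j)_{11}$ has the Beta$(j/2,(n-j)/2)$ law, with $B_n=1$. Since $H_{11}=4\sum_jb_jB_j(1-B_j)$,
\begin{equation}\label{eq:info}
\BE\tr H=\frac4{n+2}\sum_jb_j\,j(n-j)=(n-1)\cI .
\end{equation}
Integration by parts under $\pi_A$ gives
\[
\BE\,(v-\BE[v|A])^T\nabla\Phi_A(v)=n-1,\qquad \BE|\nabla\Phi_A(v)|^2=\BE\tr H .
\]
The Cauchy--Schwarz inequality now yields $V\ge(n-1)/\cI$.

\medskip\noindent\textit{Step 3: the upper bound.}
The rule $W_i=1/|S_{i1}|$ has risk $\pi^2/8$, the variance of $\log|Z_{11}|$. This settles the case $k<96$, so let $k\ge96$.

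The inequality of \citet{BL} states that a density proportional to $e^{-\Phi}$, with $\nabla^2\Phi$ positive definite, has covariance matrix at most the expectation of $(\nabla^2\Phi)^{-1}$. Applying it to $\pi_A$ gives
\[
V\le\BE\tr H^+=n\,\BE H^+_{11},
\]
where $H^+$ is the inverse of $H$ on $\one^\perp$. The Hessian here is evaluated at the Gaussian matrix $Z$ itself, which makes the bound computable.

Let $e_1$ be the first basis vector and $r=\Pi e_1-(1-1/n)He_1/H_{11}$. Then $r\perp\one$, $r_1=0$, and $|r_l|\le\kappa_{1l}/H_{11}+1/n$ for $l\ne1$. Expanding the quadratic form $r^TH^+r$, and then using the first inequality of \eqref{eq:half}, we get
\begin{equation}\label{eq:split}
H^+_{11}=\frac{(1-1/n)^2}{H_{11}}+r^TH^+r\le\frac{(1-1/n)^2}{H_{11}}+\sum_l\frac{r_l^2}{\alpha_l}.
\end{equation}

For $2<j<n-2$ we have
\[
\BE\frac1{B_j(1-B_j)}=\frac{(n-2)(n-4)}{(j-2)(n-j-2)}.
\]
Also $(j-2)_+(n-j-2)_+\ge j(n-j)-2n$ for all $j$. The reverse Minkowski inequality with exponent $-1$, together with \eqref{eq:info}, gives
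\[
\frac1{\BE H_{11}^{-1}}\ge\frac4{n^2}\sum_jb_j\{j(n-j)-2n\}\ge\cI-8 .
\]

For the second term of \eqref{eq:split}, write $(P_j)_{1l}=\{B_j(1-B_j)\}^{1/2}U_{jl}$ for $l\ne1$. By invariance under rotations fixing $e_1$, each $U_j$ is uniform on the unit sphere of $\BR^{n-1}$, conditionally on $B_1,\ldots,B_k$. The ratio $\kappa_{1l}/H_{11}$ is a convex combination of the $U_{jl}^2$, with coefficients determined by the $B_j$. Jensen's inequality gives $\BE r_l^4\le Cn^{-4}$. By Lemma~\ref{Lem:spread} and Cauchy--Schwarz, $\BE\sum_lr_l^2/\alpha_l\le C/(nk)$. Altogether,
\[
\frac V{n-1}\le\frac1{\cI-8}+\frac C{nk}\le\frac{1+C/k}{\cI}.\qedhere
\]
\end{proof}

\paragraph{Remark.}
The weights $\bar W$ depend on the coordinate system. Averaging $\bar t(\bfS O)$ over uniformly distributed orthogonal matrices $O$ removes this dependence. The averaged weights are still minimax, because the loss is convex in $\log W$.

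\subsection{The cost of affine invariance}

Full affine invariance cannot be restored in the same way.

\begin{Proposition}\label{Prop:affine}
Consider the maps $\bfX\mapsto\bfX M$ with $M$ invertible.
\begin{enumerate}
\item[(a)] If $W$ is invariant up to a common factor, its worst-case risk is at least $(1-1/p)\pi^2/8$.
\item[(b)] If $(W_i/|X_i|)_{i\le n}$ is invariant up to a common factor, the worst-case risk is at least
\[
\frac{(n-1)(n+2)}{2np(n-p)}\quad\text{for }p<n,
\]
and is infinite for $p\ge n$.
\end{enumerate}
\end{Proposition}

Part (a) covers unweighted signs and affine invariant depth weights. Part (b) covers the weights implicit in Tyler's estimator and in the affine equivariant estimator of \citet{MC}, computed with sample depths.

\begin{proof}[Proof of Proposition~\ref{Prop:affine}]
(a) Take $\bfX=ZM$. The vector $x=\Pi\log W$ does not depend on $M$. Let $M$ tend to $e_je_j^T$. By Fatou's lemma the worst-case risk is at least $\BE|x-y_j|^2/(n-1)$, where $y_j=\Pi(\log|Z_{ij}|)_{i\le n}$. The average over $j$ is smallest when $x=p^{-1}\sum_jy_j$, and it then equals $(1-1/p)\pi^2/8$.

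(b) Here $\Pi\vartheta$ is a function of the column span of $\bfX$. For $p<n$, this span has density $\exp(-p\sum_i\theta_i)\det(Q^Te^{-2\theta}Q)^{-n/2}$ relative to the uniform law, where $Q$ is an orthonormal basis \citep{Chikuse}. This is $\exp\{-\Phi_Q(-\theta)\}$ with $b_p=n/2$ and all other $b_j=0$. As in \eqref{eq:info}, the Fisher information at every $\theta$ is $\cI'\Pi$, where
\[
\cI'=\frac{2np(n-p)}{(n-1)(n+2)}.
\]
For $p\ge n$ the span is $\BR^n$, and $\cI'=0$. Under the prior $N(0,N^2\Pi)$, the van Trees inequality \citep{GL} bounds the Bayes risk below by $1/(\cI'+N^{-2})$. Let $N\to\infty$.
\end{proof}

\section{Weights from a convex program}\label{Sec:convex}

The weights $\hat W$ need no integration. They come from minimizing \eqref{eq:Phi}, that is, from making all the leverages equal to $k$. We first give a deterministic analysis of this program.

By \eqref{eq:dP}, $|\dot P_je_i|\le4|h|_\infty|P_je_i|$. Gronwall's inequality gives
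\[
|P_j(t)e_i-P_j(0)e_i|\le(e^{4|t|_\infty}-1)\,|P_j(0)e_i|.
\]
Since $|P_je_i|^2=(P_j)_{ii}$ and $\sum_l|x_l^2-y_l^2|\le|x-y|\,|x+y|$, it follows that
\begin{equation}\label{eq:stable}
\sum_{l\ne i}|\kappa_{il}(t)-\kappa_{il}(0)|\le2(e^{8|t|_\infty}-1)\,\ell_i(0).
\end{equation}

By Lemma~\ref{Lem:spread} and Markov's inequality, there is an absolute $\alpha\in(0,1)$ such that, for $Y=Z$ and $k\ge96$,
\begin{equation}\label{eq:alpha}
\BP\{\alpha_i(0)<3\alpha k\}\le e^{-k/48}.
\end{equation}
Define $\delta$ by $4(e^{8\delta}-1)=\alpha$. For $\eta\le\alpha\delta/16$, call a generic matrix $\eta$-\textit{regular} if
\begin{description}
\item[(A1)] $|\ell(0)-k\one|_\infty\le\eta k$,
\item[(A2)] $\alpha_i(0)\ge2\alpha k$ for all $i$.
\end{description}

\begin{Lemma}\label{Lem:det}
Let $Y$ be $\eta$-regular and $\hat t=\hat t(Y)$.
\begin{enumerate}
\item[(a)] $|\hat t|_\infty\le2\eta/\alpha$ and $H(\hat t)\succeq\alpha k\Pi$.
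\item[(b)] For every $t\in\BR^n$,
\[
\min_s\sum_i\min(|t_i-\hat t_i-s|,1)\le\frac Ck\,|\ell(t)-k\one|_1 .
\]
\item[(c)] If $Y'$ is also $\eta$-regular and $Y-Y'$ has rank at most $r$, then $|\hat t(Y')-\hat t|_1\le Crn/k$.
\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{Lem:det}]
By \eqref{eq:stable}, $\alpha_i(t)\ge\alpha k$ on the cube $|t|_\infty\le\delta$. For $t,t'$ in the cube, $\ell(t)-\ell(t')=\bar H(t-t')$, where $\bar H$ is the average of $H$ over the segment joining them. Since $\alpha_i$ is concave in the conductances, $\bar H$ also has $\alpha_i\ge\alpha k$.

(a) Let $t$ minimize $\Phi_Y$ over the cube, and let $s$ be its median. If $t$ is not constant, a largest coordinate $t_i$ can be decreased within the cube, so $\ell_i(t)\le k$. Therefore
\[
\alpha k(t_i-s)\le(\bar Ht)_i=\ell_i(t)-\ell_i(0)\le\eta k .
\]
The same argument applies to a smallest coordinate, and so $|t-s\one|_\infty\le\eta/\alpha<\delta$. Thus $t-s\one$ is an interior minimizer, and by convexity a global one. Centering at most doubles its maximum norm. The Hessian bound follows from \eqref{eq:half}.

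(b) Choose $s$ and $J$ for $h=t-\hat t$ as in \eqref{eq:half}. Let $h'$ be $h-s\one$ with its coordinates clipped to $[-\delta/2,\delta/2]$. By \eqref{eq:lap}, on all of $\BR^n$ the function $\sum_{i\in J}\ell_i$ is nondecreasing in the coordinates in $J$, and nonincreasing in the others. Clipping can therefore only decrease it. As $\hat t+h'$ lies in the cube, \eqref{eq:half} gives
\begin{equation}\label{eq:clip}
|\ell(t)-k\one|_1\ge\sum_{i\in J}\{\ell_i(\hat t+h')-\ell_i(\hat t)\}\ge\alpha k|h'|_1 .
\end{equation}
This proves (b), because $\delta$ is an absolute constant.

(c) For every $t$, the column spans of $e^tY_j$ and $e^tY_j'$ share a subspace of dimension at least $j-r$. Their projections differ by at most $2r$ in trace norm, so the two leverage vectors differ by at most $4rn$ in $\ell_1$. Apply \eqref{eq:clip} at $t=\hat t(Y')$. By (a) we have $|h|_\infty\le\delta/4$, so no clipping occurs. Finally $|h|_1\le2|h-s\one|_1$, because $h\perp\one$.
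\end{proof}

The second part of the next lemma is for use when the center is unknown.

\begin{Lemma}\label{Lem:reg}
Fix $D\ge1$; constants may depend on $D$. Let $Y^0$ be a standard Gaussian matrix with $k\ge C\log n$. With probability at least $1-n^{-D}$, it is $C\sqrt{(\log n)/k}$-regular.

Let $Y$ be obtained by replacing the first column of $Y^0$ by a fixed vector $a$ with positive entries. Put $\gamma=n|a|_\infty^2/|a|^2$ and $\eta=\sqrt{(\log n)/k}+\gamma/k$. If $\eta\le c$, then $Y$ is $C\eta$-regular with probability at least $1-n^{-D}$.
\end{Lemma}

\begin{Theorem}\label{Thm:mode}
If $k\ge C\log n$, then for every $\Sigma$ and all radii,
\[
\BE L(\hat W)\le\Bigl(1+\frac{C\log n}k\Bigr)\frac1{\cI}.
\]
\end{Theorem}

\begin{proof}[Proof of Theorem~\ref{Thm:mode}]
Write $\|\cdot\|_r$ for the $L^r$ norm of a random vector. We need a crude moment bound for $v=-\hat t(Z)$. The inequality $\Phi_Z(\hat t)\le0$ and \eqref{eq:coercive} bound $\max_i\hat t_i$ by a combination of Gaussian log-determinants and $\min_i\log Z_{i1}^2$. Each log-determinant is a sum of at most $n$ logarithms of chi-squared variables, so $\|\max_i\hat t_i\|_4\le Cn^3$. Since $\hat t\perp\one$, we get $\|v\|_4\le Cn^4$.

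Let $\Omega$ be the event that $Z$ is $\eta$-regular, with $\eta=C\sqrt{(\log n)/k}$ chosen so that $\BP(\Omega^c)\le n^{-40}$. Then $\|v1_{\Omega^c}\|_2\le Cn^{-6}$. Put
\[
H_A=\nabla^2\Phi_A(0),\qquad \rho=\nabla\Phi_A(v)-H_Av .
\]
All leverages of $A$ at $t=0$ equal $k$. So on $\Omega$, \eqref{eq:stable} and Lemma~\ref{Lem:det}(a) give $|\rho|\le C\eta k|v|$. Everywhere $|\rho|\le2n|v|$, because all the Hessians lie between $0$ and $2n\BI$.

Lemma~\ref{Lem:cond} gives $\BE[\nabla\Phi_A(v)|A]=0$, that is, $H_A\BE[v|A]=-\BE[\rho|A]$. The event $\{H_A\succeq\alpha k\Pi\}$ is determined by $A$ and contains $\Omega$. Hence
\[
\|\BE[v|A]\|_2\le\frac{\|\rho\|_2}{\alpha k}+\|v1_{\Omega^c}\|_2\le C\eta\|v\|_2+Cn^{-5}.
\]
Insert this in $\|v\|_2^2=V+\|\BE[v|A]\|_2^2$, and use \eqref{eq:free} and Theorem~\ref{Thm:minimax}.
\end{proof}

\section{Estimation of location and dispersion}\label{Sec:disp}

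We now compare the weighted sign covariance matrix with an oracle that knows every radius. We treat two settings together.

\begin{description}
\item[(B1)] \textit{Known center.} Let $k=\min(n,p)$, $\gamma=0$, $\hat t=\hat t(\bfS)$, and
\[
\hat\xi_i=\frac{|X_i-\mu|}{\hat W_i},\qquad
\hat\Sigma=\frac1n\sum_i\hat W_i^2S_iS_i^T,\qquad
\Sigma^\circ=\frac1n\sum_iG_iG_i^T .
\]
\item[(B2)] \textit{Unknown center.} The radii are fixed, or are independent of the $G_i$ and conditioned upon. Let $k=\min(n,p+1)$ and $\gamma=n\max_i\xi_i^{-2}/\sum_i\xi_i^{-2}$. Put $\hat t=\hat t([\one,\bfX])$, $\hat\xi_i=e^{-\hat t_i}$, and
\[
\hat\mu=\frac{\sum_i\hat\xi_i^{-2}X_i}{\sum_i\hat\xi_i^{-2}},\qquad
\hat\Sigma=\frac1n\sum_i\hat\xi_i^{-2}(X_i-\hat\mu)(X_i-\hat\mu)^T .
\]
Define $\mu^\circ$ and $\Sigma^\circ$ by the same formulas with the true $\xi_i$.
\end{description}

Under (B2), $\hat\Sigma$ is the covariance matrix of the signs about $\hat\mu$ with weights $|X_i-\hat\mu|/\hat\xi_i$. The oracle $\mu^\circ$ is the generalized least squares estimator, and $n\Sigma^\circ$ is Wishart with $n-1$ degrees of freedom. Write $|x|_\Sigma^2=x^T\Sigma x$, and let $u=\Pi(\log(\xi_i/\hat\xi_i))_{i\le n}$ be the error in the radii.

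\begin{Theorem}\label{Thm:oracle}
Fix $D\ge4$; constants may depend on $D$ only. Assume (B1) or (B2), and that $\eta=\sqrt{(\log n)/k}+\gamma/k\le c$. There are a random scalar $\lambda>0$ and an event $\Omega$ of probability at least $1-n^{-D}$ with the following properties.
\begin{enumerate}
\item[(a)] $\BE\bigl[|u|^21_\Omega\bigr]/(n-1)\le(1+C\sqrt\eta)/\cI_{n,k}$.
\item[(b)] On $\Omega$, $|u|_\infty\le C\eta$ and $(1-C\eta)\Sigma^\circ\preceq\lambda\hat\Sigma\preceq(1+C\eta)\Sigma^\circ$.
\item[(c)] For any fixed $x,y\in\BR^p$, with probability at least $1-n^{-D}$,
\[
|x^T(\lambda\hat\Sigma-\Sigma^\circ)y|\le\frac{C\log n}k\,|x|_\Sigma|y|_\Sigma .
\]
\item[(d)] Under (B2), for any fixed $x$, with probability at least $1-n^{-D}$,
\[
|x^T(\hat\mu-\mu^\circ)|\le\frac{C\sqrt{n\gamma}\,\log n}k\,\{\mathrm{Var}(x^T\mu^\circ)\}^{1/2}.
\]
\end{enumerate}
\end{Theorem}

The scalar $\lambda$ accounts for the unidentifiable scale of $\Sigma$. Suppose $p\ge cn$. Then the bound in (c) is of order $(\log n)/n$, whereas the oracle's own error is of order $n^{-1/2}$. The condition on $\gamma$ restricts only extreme inliers. For i.i.d.\ radii, $\eta\to0$ if $\BE\xi^{-2}<\infty$, and the factor in (d) tends to zero if $\BE\xi^{-r}<\infty$ for some $r>2$. This includes every multivariate $t$ law. No positive moment of $\xi$ is needed.

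\begin{proof}[Proof of Theorem~\ref{Thm:oracle}]
Under (B1) put $Y=Y^0=Z$. Under (B2) put $a_i=1/\xi_i$, $Y=[a,Z]$ and $Y^0=[z_0,Z]$, with $z_0$ an independent standard Gaussian column. In the latter case
\[
[\one,\bfX]=e^\theta\,Y\begin{pmatrix}1&\mu^T\\0&T\end{pmatrix}.
\]
In both cases \eqref{eq:cocycle} gives $u=\hat t(Y)$. Let $\Omega$ be the event that $Y$ is $C\eta$-regular. We apply Lemma~\ref{Lem:reg} and the tail bounds below with a larger exponent than $D$, to absorb finitely many exceptional events.

(a) Let $u^0=\hat t(Y^0)$. When $Y$ and $Y^0$ are both regular, Lemma~\ref{Lem:det} gives
\[
|u|_\infty\le C\eta,\qquad |u^0|_\infty\le C\sqrt{(\log n)/k},\qquad |u-u^0|_1\le Cn/k .
\]
Consequently
\begin{equation}\label{eq:u2}
|u-u^0|^2\le C\eta n/k,\qquad |u|\le Cn\sqrt{\log n}/k .
\end{equation}
The part of $\Omega$ on which $Y^0$ is not regular contributes at most $n^{1-D}$ to $\BE[|u|^21_\Omega]$. So (a) follows from \eqref{eq:u2} and Theorem~\ref{Thm:mode}, applied to $u^0$.

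(b) Put $w_i=ne^{2u_i}/\sum_le^{2u_l}$, and choose $\lambda$ so that $\lambda\hat\xi_i^{-2}=w_i\xi_i^{-2}$. Under (B2),
\[
x^T\lambda\hat\Sigma x=\min_{m\in\BR}\frac1n\sum_iw_i\xi_i^{-2}(x^TX_i-m)^2 .
\]
Under (B1) the same holds with $m=x^T\mu$. The oracle corresponds to $w=\one$, and $|w-\one|_\infty\le C\eta$ on $\Omega$.

(c), (d) Take $|x|_\Sigma=|y|_\Sigma=1$, and put $f=ZTx$ and $g=ZTy$. Obtain $Z'$ from $Z$ by independently resampling the component of every row in the span of $Tx$ and $Ty$. Then $Z'$ is standard Gaussian and independent of $(f,g)$, and $Z-Z'$ has rank at most two. Let $w'$ be the analogue of $w$ for $Z'$. The map $u\mapsto w$ is Lipschitz on the cube in each of our three vector norms. So Lemma~\ref{Lem:det} and \eqref{eq:u2} give, with the required probability,
\[
|w-w'|_1\le Cn/k,\qquad |w'-\one|_\infty\le C\eta,\qquad |w'-\one|\le Cn\sqrt{\log n}/k .
\]
Likewise $|f|_\infty,|g|_\infty\le C\sqrt{\log n}$. Split $w-\one$ as $(w-w')+(w'-\one)$. For the second part, condition on $Z'$ and apply Bernstein's inequality, noting that $\sum_i(w_i'-1)=0$. This gives
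\begin{equation}\label{eq:fg}
\Bigl|\sum_i(w_i-1)f_ig_i\Bigr|\le\frac{Cn\log n}k ,
\end{equation}
which proves (c) under (B1).

Under (B2), let $\hat a=a/|a|$, so that $|\hat a|_\infty^2=\gamma/n$. The same splitting, with a Gaussian tail bound, gives
\begin{equation}\label{eq:af}
\Bigl|\sum_i(w_i-1)\hat a_if_i\Bigr|\le C\sqrt{\log n}\,\Bigl(\frac{\sqrt{n\gamma}}k+\eta\Bigr).
\end{equation}
We also have $|\hat a^Tf|\le C\sqrt{\log n}$, and both bounds hold with $g$ in place of $f$. Now
\[
|a|\,x^T(\hat\mu-\mu)=\frac{\sum_iw_i\hat a_if_i}{\sum_iw_i\hat a_i^2},\qquad |a|\,x^T(\mu^\circ-\mu)=\hat a^Tf\sim N(0,1),
\]
and the denominator is $1+O(\eta)$. Since $1\le\gamma\le n$ and $k\le n$, we have $\eta\le C\sqrt{n\gamma\log n}/k$, and (d) follows. Finally,
\[
n\,x^T\lambda\hat\Sigma y=\sum_iw_if_ig_i-\frac{(\sum_iw_i\hat a_if_i)(\sum_iw_i\hat a_ig_i)}{\sum_iw_i\hat a_i^2}.
\]
By \eqref{eq:af} and $\gamma\le k$, the last term is at most $C(1+n\gamma/k^2)\log n\le Cn(\log n)/k$ in absolute value. The same is true for $w=\one$. Together with \eqref{eq:fg}, this proves (c).
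\end{proof}

\begin{Corollary}\label{Cor:frob}
Under the conditions of Theorem~\ref{Thm:oracle}, for all fixed matrices $M_1,M_2$,
\[
\BE\bigl[|M_1(\lambda\hat\Sigma-\Sigma^\circ)M_2|_F^2\,1_\Omega\bigr]\le\frac{Cn\log^2n}{k^2}\ \BE|M_1(\Sigma^\circ-\Sigma)M_2|_F^2 .
\]
\end{Corollary}

\begin{proof}[Proof of Corollary~\ref{Cor:frob}]
It suffices to treat one entry, with $|x|_\Sigma=|y|_\Sigma=1$. By part (b), on $\Omega$ the entry is at most $C(x^T\Sigma^\circ x\;y^T\Sigma^\circ y)^{1/2}$, which has bounded fourth moment. By part (c), its second moment on $\Omega$ is at most $C(\log n)^2/k^2+Cn^{-D/2}$. On the other side, $\mathrm{Var}(x^T\Sigma^\circ y)\ge(n-1)/n^2$.
\end{proof}

The first-order error of a sample eigenvector has the form $M_1(\Sigma^\circ-\Sigma)M_2$. For $p\gg\sqrt n\log n$, weighted signs therefore reproduce this term of the Gaussian oracle with vanishing relative error, uniformly in $\Sigma$.

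\section{Robustness of the weights}\label{Sec:robust}

Tyler's matrix has breakdown point at most $1/p$ \citep{DT}, and one might expect leverage-equalizing weights to be equally fragile. We show that ours tolerate a fixed fraction of outliers.

Let $Y$ now be the observed clean matrix: $\bfS$ under (B1), or $[\one,\bfX]$ under (B2). An adversary who sees $Y$ replaces at most $\epsilon n$ rows arbitrarily, producing $\tilde Y$. Define the leverages $\tilde\ell_i(t)$ from the projections onto the column spans of $e^t\tilde Y_j$, whatever their dimensions. They may be impossible to equalize, so we use the observable imbalance
\[
\Delta(t)=|\tilde\ell(t)-k\one|_1/(nk).
\]

\begin{Theorem}\label{Thm:robust}
On the event $\Omega$ of Theorem~\ref{Thm:oracle}, the following hold simultaneously for all $\epsilon>0$ and all such $\tilde Y$, where $\hat t$ is computed from the clean data.
\begin{enumerate}
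\item[(a)] $\inf_t\Delta(t)\le2\epsilon$, and a vector with $\Delta(t)\le3\epsilon$ is given by a convex program.
\item[(b)] Every $t\in\BR^n$ satisfies
\[
\min_s\frac1n\sum_i\min(|t_i-\hat t_i-s|,1)\le C\{\epsilon+\Delta(t)\},
\]
with an absolute constant $C$.
\end{enumerate}
\end{Theorem}

\begin{proof}[Proof of Theorem~\ref{Thm:robust}]
For a matrix of any rank with rows $y_l^T$, the $i$-th diagonal entry of the projection onto its column span is
\[
\sup_x\Bigl\{2x^Ty_i-\sum_l(x^Ty_l)^2\Bigr\}.
\]
Hold $t$ fixed on the untouched rows, and let its coordinates on the replaced rows decrease to $-\infty$. By this formula, the leverage of an untouched row $i$ increases to a limit $\ell_i^*(t)$, which is its leverage when the replaced rows are deleted. This limit is the same for $Y$ and for $\tilde Y$. Also $\sum_i\tilde\ell_i\le nk=\sum_i\ell_i$. Hence each of the two leverage vectors lies within $\ell_1$ distance of $k\one$ at most twice its total shortfall below $k$.

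(a) For untouched $i$ we have $\ell_i^*(\hat t)\ge\ell_i(\hat t)=k$. So in the limit above, the shortfall of $\tilde\ell$ comes from the replaced rows alone, and is at most $\epsilon nk$. This gives $\inf\Delta\le2\epsilon$.

Define $\tilde\Phi$ by \eqref{eq:Phi}, using a basis of the column span of each $\tilde Y_j$. It is convex, with gradient $\tilde\ell-k\one$. At some point this gradient has $\ell_1$ norm below $3\epsilon nk$. Therefore $\tilde\Phi(t)+3\epsilon nk|t|_\infty$ is coercive, and its minimizers satisfy $\Delta\le3\epsilon$.

(b) For untouched $i$ we have $\ell_i^*(t)\ge\tilde\ell_i(t)$. Let $t'$ agree with $t$ on the untouched rows and tend to $-\infty$ on the others. In the limit, the total shortfall of $\ell(t')$ is at most $\{\Delta(t)+\epsilon\}nk$. Thus
\[
|\ell(t')-k\one|_1\le2\{\Delta(t)+\epsilon\}nk+o(1).
\]
By \eqref{eq:cocycle}, the conclusion of Lemma~\ref{Lem:det}(b) is preserved by row scaling and by triangular right multiplication. So on $\Omega$ it applies to $Y$ and $t'$. Changing $t'$ back to $t$ alters at most $\epsilon n$ terms, each by at most one.
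\end{proof}

\paragraph{Remark.}
Under (B1), take $t$ from part (a) and $s$ from part (b), and put $\tilde W_i=e^{t_i-s}$. Let $\tilde S_i$ be the contaminated signs. For every $1$-Lipschitz $\chi:[-\infty,\infty)\to[-1,1]$, part (b) gives
\[
\sup_{x\in\BR^p}\Bigl|\frac1n\sum_i\chi\bigl(\log|\tilde W_i\,x^T\tilde S_i|\bigr)-\frac1n\sum_i\chi\bigl(\log|\hat W_i\,x^TS_i|\bigr)\Bigr|\le C\epsilon .
\]
So bounded estimating equations for directional scales move by $O(\epsilon)$ in all directions at once. The weights of the outliers themselves are not controlled. Under contamination the weighted signs must be passed to a bounded procedure of this kind, rather than averaged into $\hat\Sigma$.

\section{Conclusions}\label{Sec:concl}

The signs of an elliptical sample determine the lengths of the underlying Gaussian vectors, up to a common factor, to relative accuracy of order $\min(n,p)^{-1/2}$ for every scatter matrix. Theorem~\ref{Thm:minimax} gives the optimal rule and its sharp constant. Once $p$ is comparable to $n$, attaining that constant requires giving up affine equivariance.

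Our optimality is in the worst case over $\Sigma$; for nearly spherical $\Sigma$ and $p\gg n$, Euclidean lengths do better. The results on the convex program require $\min(n,p)\ge C\log n$, and the bound of Corollary~\ref{Cor:frob} is negligible only for $p\gg\sqrt n\log n$. Adaptation to the spectrum of $\Sigma$, and non-Gaussian $G_i$, are not addressed here.

\begin{thebibliography}{99}

\bibitem[Barthe(1998)]{Barthe}
Barthe, F. (1998). On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.}, 134:335--361.

\bibitem[Bondar and Milnes(1981)]{BM}
Bondar, J.~V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt--Stein and related conditions on groups. \emph{Z. Wahrsch. Verw. Gebiete}, 57:103--128.

\bibitem[Brascamp and Lieb(1976)]{BL}
Brascamp, H.~J. and Lieb, E.~H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22:366--389.

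\bibitem[Chikuse(1990)]{Chikuse}
Chikuse, Y. (1990). The matrix angular central Gaussian distribution. \emph{J. Multivariate Anal.}, 33:265--274.

\bibitem[Dasgupta and Gupta(2003)]{DG}
Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms}, 22:60--65.

\bibitem[D\"umbgen and Tyler(2005)]{DT}
D\"umbgen, L. and Tyler, D.~E. (2005). On the breakdown properties of some multivariate M-functionals. \emph{Scand. J. Statist.}, 32:247--264.

\bibitem[El~Karoui(2010)]{EK}
El~Karoui, N. (2010). High-dimensionality effects in the Markowitz problem and other quadratic programs with linear constraints: risk underestimation. \emph{Ann. Statist.}, 38:3487--3566.

\bibitem[Franks and Moitra(2020)]{FM}
Franks, C. and Moitra, A. (2020). Rigorous guarantees for Tyler's M-estimator via quantum expansion. In \emph{Conference on Learning Theory}.

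\bibitem[Gill and Levit(1995)]{GL}
Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79.

\bibitem[Goes et~al.(2020)]{GLN}
Goes, J., Lerman, G., and Nadler, B. (2020). Robust sparse covariance estimation by thresholding Tyler's M-estimator. \emph{Ann. Statist.}, 48:86--110.

\bibitem[Hardt and Moitra(2013)]{HM}
Hardt, M. and Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. In \emph{Conference on Learning Theory}.

\bibitem[James and Stein(1961)]{JS}
James, W. and Stein, C. (1961). Estimation with quadratic loss. In \emph{Proc. Fourth Berkeley Symp.}, 1:361--379.

\bibitem[Kiefer(1957)]{Kiefer}
Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. \emph{Ann. Math. Statist.}, 28:573--601.

\bibitem[Lau and Ramachandran(2025)]{LR}
Lau, L.~C. and Ramachandran, A. (2025). Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751.

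\bibitem[Magyar and Tyler(2014)]{MT}
Magyar, A.~F. and Tyler, D.~E. (2014). The asymptotic inadmissibility of the spatial sign covariance matrix for elliptically symmetric distributions. \emph{Biometrika}, 101:673--688.

\bibitem[Majumdar and Chatterjee(2019)]{MC}
Majumdar, S. and Chatterjee, S. (2019). On weighted multivariate sign functions. arXiv:1905.02700.

\bibitem[Muirhead(1982)]{Muir}
Muirhead, R.~J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

\bibitem[Novikov(2025)]{Nov}
Novikov, G. (2025). Nearly optimal robust covariance and scatter matrix estimation beyond Gaussians. arXiv:2502.06564.

\bibitem[Pitman(1939)]{Pitman}
Pitman, E.~J.~G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. \emph{Biometrika}, 30:391--421.

\bibitem[Romanov et~al.(2023)]{RKN}
Romanov, E., Kur, G., and Nadler, B. (2023). Tyler's and Maronna's M-estimators: non-asymptotic concentration results. \emph{J. Multivariate Anal.}, 196. arXiv:2206.10167.

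\bibitem[Tyler(1987)]{Tyler87}
Tyler, D.~E. (1987). A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.}, 15:234--251.

\bibitem[Tyler(2010)]{Tyler10}
Tyler, D.~E. (2010). A note on multivariate location and scatter statistics for sparse data sets. \emph{Statist. Probab. Lett.}, 80:1409--1413.

\bibitem[Xu et~al.(2026)]{XWF}
Xu, X., Wen, M., and Feng, L. (2026). Two-sample tests for principal eigenvalues and eigenvectors in high-dimensional elliptical factor models. arXiv:2609.37906.

\bibitem[Zhang et~al.(2016)]{ZCS}
Zhang, T., Cheng, X., and Singer, A. (2016). Mar\v{c}enko--Pastur law for Tyler's M-estimator. \emph{J. Multivariate Anal.}, 149:114--123.

\end{thebibliography}

\appendix
\section*{Supplementary material}

\section{Form of the conditional law}

\begin{proof}[Proof of Lemma~\ref{Lem:cond}]
For an orthonormal $k$-frame $Q$ and $t\in\one^\perp$, write $e^tQ=(t\cdot Q)R'$, with $t\cdot Q$ orthonormal and $R'$ triangular. This defines an action of $\one^\perp$ on frames.

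The matrix $Y=e^{-t}Z_k$ has density proportional to $\exp(-|e^tY|_F^2/2)$, with a normalizing constant that does not depend on $t\in\one^\perp$. In the coordinates $Y=QR$, Lebesgue measure is proportional to $\prod_jR_{jj}^{n-j}\,dR\,dQ$, where $dQ$ is the uniform law \citep[Theorem 2.1.13]{Muir}. Integrate out $R$ using the substitution $R\mapsto R'R$, whose Jacobian is $\prod_j(R'_{jj})^{k-j+1}$. The density of the frame of $Y$ is then
\[
\prod_j(R'_{jj})^{-(n+k+1-2j)}=e^{-\Phi_Q(t)},
\]
because $\prod_{l\le j}(R'_{ll})^2=\det(Q_j^Te^{2t}Q_j)$. So if $Q$ is the frame of $Z_k$, which is uniform, then for all $F\ge0$,
\[
\BE F(Q)=\BE\bigl[F(t\cdot Q)e^{-\Phi_Q(t)}\bigr].
\]
We have $Q=v\cdot A$, and by \eqref{eq:cocycle} the action of $t$ sends $(A,v)$ to $(A,v+t)$. The identity becomes
\[
\BE F(A,v)=\BE\bigl[F(A,v+t)\,\pi_A(v+t)/\pi_A(v)\bigr].
\]
Apply it to the function $F(A,v)\pi_A(v-t)$ and integrate over $t$. The result is $\BE F(A,v)=\BE\int F(A,z)\pi_A(z)\,dz$.
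\end{proof}

\section{Proofs of the probability bounds}

\begin{proof}[Proof of Lemma~\ref{Lem:spread}]
Take $i=1$, and let $B_j$ and $U_j$ be as in the proof of Theorem~\ref{Thm:minimax}. Let $\beta_j$ be the sum of the $\lfloor n/2\rfloor$ smallest squared coordinates of $U_j$. With $\mathcal J=\{j\le k:\ k/4\le j\le n/2\}$,
\[
\alpha_1\ge4\sum_{j\in\mathcal J}\frac{jb_j}n\,V_j,\qquad V_j=\frac{nB_j}j\,(1-B_j)\,\beta_j .
\]
We have $\sum_{\mathcal J}jb_j/n\ge k/20$. Indeed, if $k\le n/2$ the term $j=k$ suffices. Otherwise $\mathcal J$ has at least $n/4-1$ elements, each with $jb_j\ge k/4$.

For $0<x<1$ and $j<n$, $\BP(B_j\le xj/n)\le(ex)^{j/2}$ \citep{DG}. The same bound holds for $1-B_j$, with $n-j$ in place of $j$.

A Beta$(s,s')$ variable with $s'\ge1$ has distribution function at most $2^{s+s'}x^s$. To see this, bound the normalizing constant by integrating the density over $[0,1/2]$. The sum of any given $\lfloor n/2\rfloor$ squared coordinates of $U_j$ is such a variable, with $s\ge n/5$ and $s+s'\le n/2$. A union bound gives
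\[
\BP(\beta_j\le x)\le2^{3n/2}x^{n/5}\le(200x)^{n/5}.
\]

Thus, for $j\in\mathcal J$, each of the three factors of $V_j$ is at most $x$ with probability at most $(200x)^{k/8}$. Its moment of order $-3r$ is then at most $2\cdot200^{3r}$, provided $3r\le k/16$. H\"older's inequality gives $\BE V_j^{-r}\le2\cdot200^{3r}$. Jensen's inequality, applied to the weighted average of the $V_j$, completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:reg}]
All quantities are evaluated at $t=0$, and the superscript $0$ refers to $Y^0$. By \eqref{eq:alpha} and a union bound, $\min_i\alpha_i^0\ge3\alpha k$ with the required probability. If $Q$ is the frame of $Y_k^0$ and $g$ is standard Gaussian in $\BR^n$, then
\[
\ell_i^0=\sum_{j\le k}(n+k+1-2j)Q_{ij}^2\ \stackrel{d}{=}\ |g|^{-2}\sum_{j\le k}(n+k+1-2j)g_j^2 .
\]
The coefficients lie in $[0,2n]$ and sum to $nk$. Bernstein's inequality for the numerator and the denominator, with a union bound, gives $\max_i|\ell_i^0-k|\le C\sqrt{k\log n}$. This proves the first claim.

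For the second, let $P_j^-$ project onto the span of columns $2,\ldots,j$, which $Y$ and $Y^0$ share. Then
\[
P_j=P_j^-+q_jq_j^T,\qquad P_j^0=P_j^-+q_j^0(q_j^0)^T,
\]
where $q_j$ and $q_j^0$ are the normalized residuals of the two first columns. The vector $q_j^0$ is uniform on the sphere. The law of $q_j$ is invariant under rotations fixing $a$, so its component in $a^\perp$ has a uniform direction. With the required probability, therefore,
\[
q_{ji}^2+(q_{ji}^0)^2\le C(\gamma+\log n)/n\quad\text{for all }i,j .
\]
Since $\sum_jb_j\le n$, this gives $|\ell_i-\ell_i^0|\le C(\gamma+\log n)\le C\eta k$, and (A1) follows. By Cauchy--Schwarz,
\[
\sum_{l\ne i}|\kappa_{il}-\kappa_{il}^0|\le4\sum_jb_j\,|(P_j-P_j^0)e_i|\,\bigl(|P_je_i|+|P_j^0e_i|\bigr)\le C\sqrt{(\gamma+\log n)k}.
\]
This is at most $\alpha k$ when $\eta$ is small enough, and (A2) follows.
\end{proof}

\end{document}
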